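# A SHORT PROOF OF THE STRENGTH OF NONSTATIONARY ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wasilkowski [79] asserts that analytic equations with only simple zeros can be solved by an interpolatory iteration which uses linear information and has constant of global convergence at least 1/3. We give a short proof in every finite dimension and obtain the best possible constant, 1/2. The proof rests on one telescoping inequality. We use the same Taylor polynomials but a different criterion for choosing among their zeros; an example shows that the original criterion can fail. In arbitrary complex Banach spaces, a second short argument gives any prescribed constant below 1/2 for operators bounded on the interior balls about their zeros. For iterations using the derivatives at the starting point, this boundedness assumption cannot simply be dropped.

## 1. INTRODUCTION

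We consider the equation $F(x)=0$, where $F$ is an analytic operator whose zeros are all simple. Wasilkowski [80] showed that stationary iterations using linear information cannot converge globally on this class. The main result of Wasilkowski [79, Theorem 3.3] is that a nonstationary iteration can, with constant of global convergence at least 1/3. Its $n$-th approximation is a zero of the Taylor polynomial $W_n$ of $F$ at the starting point $x_0$.

The argument given there, the only one we know, builds on Traub and Woźniakowski [76]. It uses Brouwer's theorem and four lemmas to locate and count the zeros of $W_n$. It then treats separately entire functions, several variables, and the case of several zeros equally close to $x_0$. This last case is a real difficulty, since the iteration may jump between such zeros forever. We ask:

> Can a zero of $W_n$ be chosen so that convergence follows without locating the zeros of $W_n$ at all?

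In finite dimensions it can. We minimize

$$\|z-y_{n-1}\|+n\|z-x_0\|+n^2\|W_n(z)\|,$$

where $y_{n-1}$ is the previous minimizer. The third term asks for a zero, the second for a nearest one, and the first discourages jumps. Comparing the minimizer with a true zero of $F$ gives a telescoping inequality, and hence convergence. No fixed point theorem and no case distinction is needed. Like its predecessor, the iteration is not meant for practical use; see Wasilkowski [83] for the cost of global convergence.

The ingredients are classical. The last two terms form a Tikhonov functional, for which the standard theory gives convergence to nearest solutions along subsequences; see Clason [20, Theorem 10.3]. The unsquared residual is an exact penalty in the sense of Eremin and Zangwill; see Burke [91]. The first term and the telescoping come from Ekeland [74] and Caristi [76]. We use these ideas but none of the theorems in those works.

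We do not prove Theorem 3.3 of Wasilkowski [79] for its lexical choice of a zero, because for that choice it is false (Example 3.1). We keep the class of operators, the information and the interpolatory property, and we improve the constant. Our comments refer to the 1979 report only.

The paper is arranged as follows. Section 2 contains the definitions. Section 3 contains the iteration, the complete proof in finite dimensions, and the example. Section 4 treats the abstract case, which is stated without proof in Wasilkowski [79, Remark 3.1]. The proofs for Section 4 are in the Appendix.

## 2. INFORMATION AND GLOBAL CONVERGENCE

Let $B_1,B_2$ be complex Banach spaces. Let $\mathfrak F_1$ be the class of analytic operators $F:D_F\to B_2$, with $D_F\subset B_1$ open, such that $F'(\alpha)$ has a bounded inverse at every zero $\alpha$. Write $S(F)$ for the set of zeros, $J(x,r)$ for the open ball with center $x$ and radius $r$, and $R_F(\alpha)\in(0,+\infty]$ for the distance from $\alpha$ to the boundary of $D_F$. For $b>0$ put

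$$B(b,F)=\bigcup_{\alpha\in S(F)}J(\alpha,bR_F(\alpha)).$$

We use the linear information $\overline{\mathfrak N}=\{\mathfrak N_n\}$, where

$$\mathfrak N_n(F,x_0)=[F(x_0),F'(x_0),\dots,F^{(n-1)}(x_0)].$$

To know it is to know the polynomial

$$W_n(z)=\sum_{k=0}^{n-1}\frac{1}{k!}F^{(k)}(x_0)(z-x_0)^k .$$

An *iteration using* $\overline{\mathfrak N}$ is a sequence of maps $\overline\varphi=\{\varphi_n\}$, which produces the points $x_n=\varphi_n(x_0;\mathfrak N_n(F,x_0))$. It is *interpolatory* if $x_n$ is a zero of $W_n$ whenever $W_n$ has one. Since $W_n$ determines $W_1,\dots,W_{n-1}$, the definition of $x_n$ may refer to earlier steps. When several points meet a requirement below, one is selected by a rule fixed in advance. Our proofs hold for every such rule.

**Definition 2.1**

The *constant of global convergence* $c(\overline\varphi,\mathfrak F)$ for a class $\mathfrak F$ is the supremum of those $b>0$ such that $\{x_n\}$ converges to a point of $S(F)$ for all $F\in\mathfrak F$ and $x_0\in B(b,F)$. It is zero if there is no such $b$. The iteration is *globally convergent* for $\mathfrak F$ if $c(\overline\varphi,\mathfrak F)>0$. ∎

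## 3. A GLOBALLY CONVERGENT ITERATION

In this section $\dim B_1=\dim B_2=N<+\infty$, and the norms are arbitrary. Put $y_0=x_0$. For $n\ge1$ let $y_n$ minimize

$$E_n(z)=\|z-y_{n-1}\|+n\|z-x_0\|+n^2\|W_n(z)\| \tag{3.1}$$

over $B_1$. A minimizer exists since $E_n$ is continuous and tends to infinity with $\|z\|$. Let $x_n$ be a zero of $W_n$ nearest to $y_n$, and let $x_n=y_n$ if $W_n$ has no zero. This defines an interpolatory iteration $\overline P$ using $\overline{\mathfrak N}$.

**Theorem 3.1**

Let $N<+\infty$, $F\in\mathfrak F_1$ and $x_0\in B(\frac12,F)$. Then $\{x_n\}$ converges to a zero of $F$ nearest to $x_0$. In particular, $\overline P$ is globally convergent for $\mathfrak F_1$ and

$$c(\overline P,\mathfrak F_1)\ge\tfrac12 .$$

**Proof**

Translate so that $x_0=0$. Some zero $\alpha$ satisfies $\|\alpha\|<\rho$, where $\rho=R_F(\alpha)-\|\alpha\|\le+\infty$, and $J(0,\rho)\subset D_F$. Simple zeros are isolated, so a compact subset of $D_F$ contains only finitely many. Let $d$ be the least norm of a zero, let $M$ be the set of zeros of norm $d$, and put $e(z)=\operatorname{dist}(z,M)$. Fix $r\in(d,\rho)$ so that the closed ball $K=\{\|z\|\le r\}$ contains no other zeros.

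There are constants $C,\mu>0$ and $q\in(0,1)$ such that, for all $z\in K$ and all $n$,

$$\|F(z)-W_n(z)\|\le Cq^n,\qquad \|F(z)\|\ge\mu\,e(z). \tag{3.2}$$

For the first bound, take $q<1$ with $r/q<\rho$ and apply Cauchy's estimate to $t\mapsto F(tz)$ on the disc $|t|\le1/q$. The second bound holds near each $\beta\in M$ because $F'(\beta)$ is invertible, and on the rest of $K$ by compactness.

Let $\beta\in M$ be closest to $y_{n-1}$. From $E_n(y_n)\le E_n(\beta)$ we get

$$\|y_n-y_{n-1}\|+n\|y_n\|+n^2\|W_n(y_n)\|\le e(y_{n-1})+nd+Cn^2q^n. \tag{3.3}$$

Since $e(y_{n-1})\le\|y_n-y_{n-1}\|+\|y_n\|+d$, this yields

$$(n-1)\|y_n\|\le(n+1)d+Cn^2q^n.$$

Thus $y_n\in K$ for large $n$, and then $\|W_n(y_n)\|\ge\mu e(y_n)-Cq^n$ by (3.2). Also $\|y_n\|\ge d-e(y_n)$. Insert both bounds in (3.3). As $\mu n^2-n\ge2$ for large $n$, we obtain

$$\|y_n-y_{n-1}\|+e(y_n)\le e(y_{n-1})-e(y_n)+2Cn^2q^n. \tag{3.4}$$

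Summing over $n$ shows that $\sum\|y_n-y_{n-1}\|$ and $\sum e(y_n)$ are finite. Hence $\{y_n\}$ converges to a point $\alpha^*\in M$.

It remains to check that $x_n=y_n$ for large $n$. By (3.2) and Weierstrass's theorem, $W_n'(y_n)\to F'(\alpha^*)$. So $\|W_n'(y_n)^{-1}\|\le L$ for some $L$ and all large $n$. Put $w=W_n(y_n)$ and $h=W_n'(y_n)^{-1}w$. As $t\downarrow0$ we have $W_n(y_n-th)=(1-t)w+o(t)$, and therefore

$$0\le E_n(y_n-th)-E_n(y_n)\le t\,\big((n+1)L-n^2\big)\|w\|+o(t).$$

Once $n^2>(n+1)L$, this forces $w=0$, that is, $x_n=y_n$. ∎

Wasilkowski [79, Theorem 3.1] proved that, for finite $N$, every iteration using linear information has constant at most 1/2 for $\mathfrak F_1$. That report left the best constant between 1/3 and 1/2. We can now close the gap.

**Corollary 3.1**

For $N<+\infty$, the largest constant of global convergence for $\mathfrak F_1$ among iterations using linear information is 1/2. It is attained by $\overline P$. ∎

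We next show why the criterion had to be changed. The iteration $\overline I_0$ of Wasilkowski [79] considers the zeros of $W_n$ whose distance from $x_0$ is within $1/\sqrt n$ of the smallest. It selects the lexically least of them, comparing real parts first.

**Example 3.1**

Let $B_1=B_2=\mathbb C$, with basis $\{1\}$, and take

$$F(z)=(1+z^2)e^{iz^2},\qquad x_0=0.$$

This function is entire, and its zeros $\pm i$ are simple. We have $W_{2m+1}(z)=f_m(z^2)$, where

$$f_m(w)=(1+w)\,Q_m(w)+\frac{(iw)^m}{m!},\qquad Q_m(w)=\sum_{j<m}\frac{(iw)^j}{j!}.$$

By Hurwitz's theorem, for large $m$ the polynomial $f_m$ has exactly one zero $w_m$ in $|w|<4$, and $w_m\to-1$. So $\overline I_0$ chooses between $\pm z_m$, where $z_m^2=w_m$ and $z_m\to i$.

Since $Q_m(w_m)\to e^{-i}$, the equation $f_m(w_m)=0$ gives $1+w_m=O(4^m/m!)$. Hence $(-w_m)^m\to1$. For $m=2k$ the same equation now gives

$$(2k)!\,(1+w_{2k})=(-1)^{k+1}e^{i}\,(1+o(1)).$$

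As $\sin1>0$ and $\operatorname{Im}w_m=2\operatorname{Re}z_m\operatorname{Im}z_m$, the sign of $\operatorname{Re}z_{2k}$ is $(-1)^{k+1}$ for large $k$. Thus $x_{4k+1}$ tends to $i$ along even $k$ and to $-i$ along odd $k$. Since $0\in B(b,F)$ for every $b>0$, we get $c(\overline I_0,\mathfrak F_1)=0$. ∎

The step of the original proof which fails is the assertion, just before its formula (A.11), that the approximate zeros inherit the lexical order of the true ones.

**Remark 3.1**

The proof of Theorem 3.1 uses the polynomials $W_n$ only through (3.2), so it also covers iterations with memory. Let $N=1$ and $x_0=0\in B(\frac13,F)$, so that we may take $\rho>2d$. Let $W_n$ interpolate $F$ with multiplicity $n$ at distinct points $x_0,x_{-1},\dots,x_{-m}$ of modulus less than $d/3$. Take $r<4d/3$. Hermite's remainder formula on the circle $|t|=2d$ gives the first bound in (3.2) with

$$q=\frac{r+d/3}{2d-d/3}<1.$$

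With our criterion, the constant 1/4 of Wasilkowski [79, Theorem 4.1] therefore becomes 1/3. ∎

## 4. THE ABSTRACT CASE

Now let $B_1,B_2$ be arbitrary complex Banach spaces. Let $\mathfrak F_1^b$ consist of those $F\in\mathfrak F_1$ which are bounded on every *interior ball* $J(\alpha,r)$, where $\alpha\in S(F)$ and $r<R_F(\alpha)$. In finite dimensions $\mathfrak F_1^b=\mathfrak F_1$. In general, this boundedness follows from the Cauchy bound on the Taylor coefficients which is used in the Appendix of Wasilkowski [79].

Without compactness a small residual need not indicate a nearby zero. We therefore minimize over well-conditioned zeros of $W_n$. Fix $p>1$ and put

$$Z_n=\{z:\ W_n(z)=0,\ W_n'(z)\text{ is invertible},\ \|W_n'(z)^{-1}\|\le n\}.$$

Let $x_n\in Z_n$ be a point at which

$$H_n(z)=\|z-x_{n-1}\|+p\|z-x_0\|$$

is within $n^{-2}$ of its infimum over $Z_n$. If $Z_n$ is empty, let $x_n$ be any zero of $W_n$, or $x_0$ if there is none. This defines an interpolatory iteration $\overline P_p$ using $\overline{\mathfrak N}$.

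**Theorem 4.1**

For arbitrary complex Banach spaces and every $p>1$,

$$c(\overline P_p,\mathfrak F_1^b)\ge\frac{p-1}{2p}.$$

In particular, $p=3$ gives the constant 1/3.

**Proof**

This is proved in the Appendix. ∎

Some assumption such as boundedness is needed, whatever criterion is used.

**Theorem 4.2**

If $B_1=B_2$ is the Hilbert space $\mathbb C\oplus\ell_2$, then no iteration using $\overline{\mathfrak N}$ is globally convergent for the whole class $\mathfrak F_1$.

**Proof**

This is also proved in the Appendix. ∎

## APPENDIX

We first prove Theorem 4.1. Let $F\in\mathfrak F_1^b$ and $x_0=0$, and let $\alpha$ be a zero with $\|\alpha\|<\frac{p-1}{2p}R_F(\alpha)$. Then we can choose $r,s$ with

$$\frac{p+1}{p-1}\|\alpha\|<r<s<R_F(\alpha)-\|\alpha\|.$$

The operator $F$ is bounded on a ball about $0$ of radius greater than $s$. Cauchy's estimates on complex lines therefore give $C>0$ and $q\in(0,1)$ such that, on $J(0,s)$,

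$$\|F-W_n\|+\|F'-W_n'\|\le Cq^n,\qquad\|F''\|\le C. \tag{A.1}$$

Call $v$ *admissible at step $n$* if either $v=\alpha$, or $v\in Z_{n-1}$ and $\|v\|\le r$. The following lemma is the usual simplified Newton argument.

**Lemma A.1**

For all large $n$, every point admissible at step $n$ lies within $n^{-3}$ of a point of $Z_n$.

**Proof**

Let $A=F'(\alpha)$ in the first case and $A=W_{n-1}'(v)$ in the second. Let $U$ be the closed ball with center $v$ and radius $n^{-3}$. For large $n$, independently of $v$, we have $\|A^{-1}\|\le n-1$ and $U\subset J(0,s)$. By (A.1) we also have, for $z\in U$,

$$\|W_n(v)\|\le2Cq^{n-1}\le n^{-5},\qquad\|W_n'(z)-A\|\le2Cq^{n-1}+Cn^{-3}\le n^{-2}.$$

Hence $T(z)=z-A^{-1}W_n(z)$ satisfies $\|T(v)-v\|\le n^{-4}$, and $\|T'\|\le1/n$ on $U$. So $T$ is a contraction of $U$ into itself, and its fixed point $z$ is a zero of $W_n$. Finally, $W_n'(z)=A(I-T'(z))$ has an inverse of norm at most $(n-1)/(1-1/n)=n$. ∎

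**Proof of Theorem 4.1**

Put $\epsilon_n=n^{-2}+(p+1)n^{-3}$. The function $H_n$ has Lipschitz constant at most $p+1$. So Lemma A.1 shows that, for large $n$, we have $x_n\in Z_n$ and

$$\|x_n-x_{n-1}\|+p\|x_n\|\le\|v-x_{n-1}\|+p\|v\|+\epsilon_n \tag{A.2}$$

for every admissible $v$.

Take $v=\alpha$. The triangle inequality gives $(p-1)\|x_n\|\le(p+1)\|\alpha\|+\epsilon_n$, so $\|x_n\|\le r$ for large $n$. From then on we may take $v=x_{n-1}$, which gives

$$\|x_n-x_{n-1}\|\le p\|x_{n-1}\|-p\|x_n\|+\epsilon_n .$$

Summing over $n$ shows that $\{x_n\}$ converges to a point of norm at most $r$. This point is a zero of $F$, since $W_n(x_n)=0$ and (A.1) give $\|F(x_n)\|\le Cq^n$. ∎

**Proof of Theorem 4.2**

We use a diagonal argument of the kind familiar from Gold [67]. Suppose that an iteration using $\overline{\mathfrak N}$ converges to a zero for all $F\in\mathfrak F_1$ and $x_0\in B(b,F)$, where $0<b\le1$. Put $\Gamma=2/b$ and $x_0=0$.

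For a finite or infinite sequence $\nu=(n_1<n_2<\cdots)$ of positive integers, of length $|\nu|$, define on $\mathbb C\oplus\ell_2$

$$F_\nu(u,z)=\Big(u-2\Gamma\Big[1-\sum_{k\ge1}z_k^2+\sum_{k\le|\nu|}z_k^{n_k}\Big],\ \ (z_k^2-z_k)_{k\ge1}\Big).$$

Near any point we have $|z_k|\le1/2$ for all large $k$. So the last sum converges locally uniformly, and $F_\nu$ is entire. At a zero, $z$ is a finitely supported vector of zeros and ones, and the derivative is triangular with diagonal entries $\pm1$. Hence $F_\nu\in\mathfrak F_1$.

If $\nu$ has finite length $m$, then $\alpha=(0,e_{m+1})$ is a zero of norm 1, where $e_k$ is the $k$-th unit vector. Restricting $F_\nu$ to $J(\alpha,\Gamma)$ does not change the information, and $\|\alpha\|<b\Gamma$. The iterates therefore converge to a point of this ball. In particular, their first coordinates eventually satisfy $|u|<\Gamma$.

Starting from the empty sequence, we can thus choose $n_k>n_{k-1}$ inductively so that the $n_k$-th iterate for $F_{(n_1,\dots,n_{k-1})}$ has $|u|<\Gamma$. Let $\nu$ be the resulting infinite sequence. The operators $F_\nu$ and $F_{(n_1,\dots,n_{k-1})}$ have the same derivatives at $0$ of all orders below $n_k$. So the $n_k$-th iterate for $F_\nu$ has $|u|<\Gamma$ for every $k$.

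But $F_\nu$ is entire and vanishes at $(2\Gamma,0)$, so its iterates must converge to a zero. Every zero of $F_\nu$ has $u=2\Gamma$, and we have a contradiction. ∎
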